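\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\begin{document}

\title[Sharp inequalities for the Monge-Kantorovich CVaR]{Sharp comparison inequalities for the Monge-Kantorovich conditional value-at-risk}
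\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multivariate value-at-risk (VaR) and conditional value-at-risk (CVaR) that Bercu, Bigot and Thurin derived from Monge-Kantorovich superquantiles. We work with integrable vectors of nonnegative losses in dimension $d\geq2$, and with their reference measures on the $\ell_q$ ball, $1<q<\infty$. The CVaR can be smaller than the VaR, and the worst ratio at level $\alpha$ is $\max(1,\sqrt\alpha\,d^{1/(2q)})$, up to absolute constants. It can also be smaller than the classical CVaR of the total loss. The worst ratio over all levels is then $(\log d)^{1/(4q)}$, up to constants that depend only on $q$ and are absolute for $q\geq2$. The two orders are thus $d^{1/4}$ and $(\log d)^{1/8}$ for the spherical uniform reference, whereas $q\geq\max(2,\log d)$ gives dimension-free guarantees. In each fixed dimension, we also characterize the $C^1$ functions of the level that are uniform limits of CVaR curves, up to additive constants, and we construct losses whose CVaR is close to the mean of the total loss while their VaR is close to its maximum. In particular, this CVaR is neither monotone in the level nor subadditive.
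\end{abstract}

\noindent\emph{Keywords:} Monge-Kantorovich quantiles, superquantiles, conditional value-at-risk, reference measure, cyclical monotonicity.

\smallskip
\noindent\emph{AMS classifications:} 62H05, 49Q22, 91G70.

\section{Introduction}

\subsection{Value-at-risk, conditional value-at-risk}
For an integrable real loss $Y$ and a level $\alpha\in]0,1[$, set
\[
\VaR_\alpha(Y)=\inf\{y:\PP(Y\leq y)\geq\alpha\}
\qquad\text{and}\qquad
\CVaR_\alpha(Y)=\frac1{1-\alpha}\int_\alpha^1\VaR_t(Y)\,dt .
\]
The second quantity is valued for its prudence. It dominates the first one, it is nondecreasing in $\alpha$, and it is subadditive in $Y$, see \cite{AT,RU}.

Bercu, Bigot and Thurin \cite{BBT} carried both notions over to a vector of losses $X\in\RR^d_+$. They start from the Monge-Kantorovich (MK) quantile function $Q$ of \cite{CGHH,HdBCM}, which is the gradient of a convex function and sends a reference measure on the unit ball to the law of $X$. Their superquantile function averages $Q$ along the outer part of a ray,
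\[
S(\alpha\varphi)=\frac1{1-\alpha}\int_\alpha^1Q(t\varphi)\,dt,\qquad\varphi\text{ a unit vector},
\]
and their multivariate VaR and CVaR are
\[
\rho^Q_\alpha(X)=\sup_\varphi\Vert Q(\alpha\varphi)\Vert_1
\qquad\text{and}\qquad
\rho^S_\alpha(X)=\sup_\varphi\Vert S(\alpha\varphi)\Vert_1 .
\]
If $\rho^S_\alpha$ is read as the average loss beyond the worst case of level $\alpha$, one expects
\begin{equation}\label{expected}
\rho^Q_\alpha(X)\leq\rho^S_\alpha(X)
\qquad\text{and}\qquad
\CVaR_\alpha(\Vert X\Vert_1)\leq\rho^S_\alpha(X).
\end{equation}
The first inequality says that the CVaR is the more prudent of the two new measures. The second says that it is at least as prudent as adding up the components and applying the classical CVaR. We show that both fail for every $d\geq2$, and we find the order of the factors that restore them.

\subsection{Background on transport-based risk measures}
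Optimal transport entered multivariate risk measurement with the maximal correlation measures of \cite{EGH}. A center-outward version and its restriction to the tail are studied in \cite{Beirlant}, and limit theorems for functionals of this kind are given in \cite{Kono}. These measures integrate $\langle u,Q(u)\rangle$ over the ball or over an annulus. The measure $\rho^S_\alpha$ is of another kind, since it retains a single ray.

The main theorems of \cite{BBT} concern the characterization of a law and of weak convergence by superquantiles. The inequalities \eqref{expected} are not asserted there, and we know of no earlier comparison between the quantities they involve. Besides the spherical uniform distribution, \cite[Section 3]{BBT} introduces reference measures $U_{d,q}$ on the $\ell_q$ ball, and their restrictions $U_{d,q}^+$ to the positive orthant. Only $q=2$ is used for risk measurement, and \cite[Section 4]{BBT} leaves open whether another exponent would have any advantage.

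Some of our tools have well-known antecedents. Lemma \ref{key} bounds a derivative of a convex function by a local average, in the spirit of the interpolation inequalities of \cite{DM}. Three-point targets, as in Theorem \ref{thmA}, are extremal for the different problem of the stability of Brenier maps \cite{OAI}. The anisotropic potentials of Section \ref{sec:curves} are suggested by the Knothe-Rosenblatt limit of \cite{CGS}. The proof of Theorem \ref{thmC} adapts the classical description of moduli of continuity by subadditivity \cite[Chapter 2]{DL}.

\subsection{Main contributions}
Let $d\geq2$ and $1<q<\infty$, and take $U_{d,q}$ or $U^+_{d,q}$ as the reference. The following suprema run over the integrable vectors $X\in\RR^d_+$ with $0<\rho^S_\alpha(X)<\infty$. Theorems \ref{thmA} and \ref{thmB} state that
\begin{equation}\label{summary}
\sup_X\frac{\rho^Q_\alpha(X)}{\rho^S_\alpha(X)}\asymp\max\big(1,\sqrt\alpha\,d^{1/(2q)}\big)
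\qquad\text{and}\qquad
\sup_\alpha\sup_X\frac{\CVaR_\alpha(\Vert X\Vert_1)}{\rho^S_\alpha(X)}\asymp(\log d)^{1/(4q)} .
\end{equation}
The constants are absolute in the first estimate. In the second, they depend only on $q$ and are absolute for $q\geq2$. This gives an answer to the question on the reference measure. Among exponents $q\geq2$, both inequalities \eqref{expected} hold at all levels up to a dimension-free factor if and only if $q$ is at least of order $\log d$. Restricting the reference to the orthant does not change these orders.

No choice of $q$ makes \eqref{expected} exact. Theorem \ref{thmD} shows that, up to a shift and an arbitrarily small error, any bounded total loss is compatible with $\rho^S_\alpha$ being its mean and $\rho^Q_\alpha$ being its maximum, for all $\alpha$ in a given compact subset of $]0,1[$. It also shows that $\rho^S_\alpha$ is not subadditive. Finally, $\rho^S_\alpha$ may decrease with $\alpha$. What remains of monotonicity is
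\begin{equation}\label{twisted}
(1-\alpha\beta)\rho^S_{\alpha\beta}\leq(1-\beta)\rho^S_\beta+\beta(1-\alpha)\rho^S_\alpha ,
\end{equation}
and Theorem \ref{thmC} shows that this is the only constraint on a $C^1$ curve, up to additive constants and uniform approximation.

\subsection{Outline of the paper}
Section \ref{sec:main} fixes the definitions, proves the estimate along one ray on which both upper bounds rest, and compares the multivariate VaR and CVaR. Section \ref{sec:total} deals with the total loss and with the choice of $q$. Section \ref{sec:curves} describes the possible CVaR curves in a fixed dimension. Section \ref{sec:conclu} contains concluding remarks and open questions.

\section{Multivariate VaR and CVaR along rays}\label{sec:main}

\subsection{Main definitions}
Throughout the paper, $d\geq2$, $1<q<\infty$, and
\[
p=\frac q{q-1},\qquad\one=(1,\dots,1)\in\RR^d,\qquad D=\Vert\one\Vert_q=d^{1/q}.
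\]
We write the reference measures of \cite[Section 3]{BBT} by means of the Gamma representation of \cite{SZ}.

\begin{definition}
Let $G_1,\dots,G_d$ be Gamma variables with shape $1/p$ and scale $1$, let $\sigma_1,\dots,\sigma_d$ be symmetric signs, and let $R$ be uniform on $[0,1]$, all independent. Set
\[
\Phi_i=\sigma_i\Big(\frac{G_i}{G_1+\dots+G_d}\Big)^{1/q},\qquad1\leq i\leq d.
\]
Then $U_{d,q}$ is the law of $U=R\Phi$, and $U^+_{d,q}$ is the law of $U$ when all the signs are replaced by $+1$.
\end{definition}

The measure $U_{d,2}$ is the spherical uniform distribution. \emph{All our statements hold for both references $U_{d,q}$ and $U^+_{d,q}$.} In the first case, $\Omega$ and $\Sp$ denote the open unit ball and the unit sphere of $\ell_q$. In the second case, they denote the intersections of these sets with $]0,\infty[^d$. In both cases, $U$ has an almost everywhere positive density on $\Omega$.

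Let $X\in\RR^d_+$ be integrable. By McCann's theorem \cite{McCann}, there is a convex function $\psi:\Omega\to\RR$, unique up to a constant, such that $\nabla\psi(U)$ has the law of $X$. This potential is nondecreasing in each coordinate, so that all its subgradients lie in $\RR^d_+$. We let $Q$ be any Borel selection of $\partial\psi$. None of our results depends on this choice. We put
\[
f(u)=\Vert Q(u)\Vert_1=\langle Q(u),\one\rangle,\qquad u\in\Omega,
\]
so that the total loss $\Vert X\Vert_1$ has the law of $f(U)$.

\begin{definition}
The multivariate VaR and CVaR of $X$ at level $\alpha\in]0,1[$ are
\[
\rho^Q_\alpha(X)=\sup_{\varphi\in\Sp}f(\alpha\varphi)
\qquad\text{and}\qquad
\rho^S_\alpha(X)=\sup_{\varphi\in\Sp}\frac1{1-\alpha}\int_\alpha^1f(t\varphi)\,dt .
\]
The corresponding worst-case ratios are
\[
\cA_\alpha=\sup_X\frac{\rho^Q_\alpha(X)}{\rho^S_\alpha(X)}
\qquad\text{and}\qquad
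\cB_\alpha=\sup_X\frac{\CVaR_\alpha(\Vert X\Vert_1)}{\rho^S_\alpha(X)},
\]
where $X$ runs over the integrable vectors in $\RR^d_+$ such that $0<\rho^S_\alpha(X)<\infty$.
\end{definition}

Since $Q$ has nonnegative components, these are the risk measures of the introduction. A constant vector shows that $\cA_\alpha\geq1$ and $\cB_\alpha\geq1$. We omit $X$ from the notation when there is no ambiguity.

\subsection{Monotonicity properties}
Although $\rho^S_\alpha$ is defined from the outer part of the rays, it controls $f$ in the whole ball.

\begin{lem}\label{lift}
For all $v\in\Omega\cup\Sp$ and $\alpha\in]0,1[$,
\begin{equation}\label{lifteq}
f(\alpha v)\leq\rho^Q_\alpha\qquad\text{and}\qquad\int_\alpha^1f(tv)\,dt\leq(1-\alpha)\rho^S_\alpha .
\end{equation}
In particular, for all $\varphi\in\Sp$ and $\lambda\in]0,1]$,
\begin{equation}\label{window}
\int_{\alpha\lambda}^\lambda f(t\varphi)\,dt\leq\lambda(1-\alpha)\rho^S_\alpha .
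\end{equation}
\end{lem}

\begin{proof}
There is nothing to prove in \eqref{lifteq} if $v\in\Sp$. If $v\in\Omega$, choose $s>0$ such that $\varphi=v+s\one$ belongs to $\Sp$. The monotonicity of $\partial\psi$ gives $\langle Q(t\varphi)-Q(tv),ts\one\rangle\geq0$, that is $f(tv)\leq f(t\varphi)$, for all $t\in]0,1[$. This proves \eqref{lifteq}, and \eqref{window} is the case $v=\lambda\varphi$.
\end{proof}

\begin{prop}\label{basic}
For every integrable $X\in\RR^d_+$ and all $\alpha,\beta\in]0,1[$, inequality \eqref{twisted} holds, and
\[
\VaR_\alpha(\Vert X\Vert_1)\leq\rho^Q_\alpha,\qquad
\EE\Vert X\Vert_1\leq\rho^S_\alpha,\qquad
\rho^S_\beta\leq2\rho^S_\alpha\ \text{ if }\ \beta\leq\alpha .
\]
\end{prop}

\begin{proof}
To obtain \eqref{twisted}, split $[\alpha\beta,1]$ at $\beta$ and use \eqref{window} with $\lambda=\beta$. Next, $f(U)\leq\rho^Q_\alpha$ on the event $\{R\leq\alpha\}$, whose probability is $\alpha$. This gives the bound on the VaR. Summing \eqref{window} over $\lambda=1,\alpha,\dots,\alpha^{k-1}$, we find
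\[
\int_{\alpha^k}^1f(t\varphi)\,dt\leq(1-\alpha^k)\rho^S_\alpha .
\]
The bound on the mean follows by letting $k\to\infty$ and integrating with respect to the law of $\Phi$. Finally, if $\alpha^k\leq\beta<\alpha^{k-1}$ with $k\geq2$, then $1-\alpha^k\leq2(1-\alpha^{k-1})\leq2(1-\beta)$, which gives the last claim.
\end{proof}

\begin{rem}
In \cite{BBT}, a vector-valued CVaR is also selected on the boundary of the region $\{S(u):\Vert u\Vert\leq\alpha\}$. The supremum of $\Vert\cdot\Vert_1$ on this region is $\sup_{\beta\leq\alpha}\rho^S_\beta$, which lies between $\rho^S_\alpha$ and $2\rho^S_\alpha$. Hence \eqref{summary} holds for this variant too.
\end{rem}

\subsection{Main results}
Suppose that $f$ has a high peak at some point of a ray. By Lemma \ref{lift}, the peak has to be narrow, and to remain narrow when the ray is tilted towards $\one$. The next lemma shows that this forces a large increase of the radial derivative of $\psi$, whose total increase is limited.

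\begin{lem}\label{key}
Fix $\alpha\in]0,1[$ and $\varphi\in\Sp$. Let $\delta=1-\alpha$ and $\rho=\rho^S_\alpha$, and assume that $0<\rho<\infty$. The function $g(t)=\langle Q(t\varphi),\varphi\rangle$ is nondecreasing on $]0,1[$, and
\begin{equation}\label{budget}
-\Vert\varphi\Vert_\infty\,\rho\leq g(t)\leq2\Vert\varphi\Vert_\infty\,\rho\qquad\text{for }0<t\leq1-\delta/2 .
\end{equation}
Moreover, let $0<r\leq\alpha$ and $r'=r(1+\delta/2)$. Then $r'\leq1-\delta/2$ and, if $f(r\varphi)>6\rho$,
\begin{equation}\label{keyeq}
f(r\varphi)^2\leq9\rho D\,\frac{r\delta}{1-r}\,\big(g(r')-g(r)\big).
\end{equation}
\end{lem}

\begin{proof}
The monotonicity of $g$ follows from that of $\partial\psi$, and $|g(t)|\leq\Vert\varphi\Vert_\infty f(t\varphi)$. Therefore, by \eqref{window},
\[
\delta t\,g(t)\geq\int_{\alpha t}^tg\geq-\Vert\varphi\Vert_\infty\,\delta t\rho
\qquad\text{and}\qquad
\frac\delta2\,g(1-\delta/2)\leq\int_{1-\delta/2}^1g\leq\Vert\varphi\Vert_\infty\,\delta\rho ,
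\]
which proves \eqref{budget}. Also, $r'\leq(1-\delta)(1+\delta/2)\leq1-\delta/2$.

Let $w=\one/D$ and $v=r'\varphi+(1-r')w$. By the triangle inequality, $v\in\Omega\cup\Sp$. For $t\in[r,r'[$, consider the point
\[
u_t=\frac t{r'}\,v=t\varphi+sw\in\Omega,\qquad\text{where }s=\frac t{r'}(1-r').
\]
We have $t/r'\geq(1+\delta/2)^{-1}\geq\max(\alpha,2/3)$. Since $\delta\leq1-r$, we also have $1-r'\geq(1-r)/2$, and thus $s\geq(1-r)/3$. The subgradient inequalities at $r\varphi$, $t\varphi$ and $u_t$ read
\begin{align*}
\psi(u_t)-\psi(r\varphi)&\geq(t-r)g(r)+sf(r\varphi)/D,\\
\psi(r\varphi)-\psi(t\varphi)&\geq-(t-r)g(t),\\
\psi(t\varphi)-\psi(u_t)&\geq-sf(u_t)/D .
\end{align*}
Adding them up, we obtain
\begin{equation}\label{threepoint}
f(r\varphi)\leq f(u_t)+3K(t-r),\qquad\text{where }K=\frac{D\,(g(r')-g(r))}{1-r}.
\end{equation}
On the other hand, Lemma \ref{lift} gives
\[
\int_r^{r'}f(u_t)\,dt\leq r'\int_\alpha^1f(\tau v)\,d\tau\leq\frac32\,r\delta\rho .
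\]
Averaging \eqref{threepoint} over $[r,r+b]$, we deduce that
\[
f(r\varphi)\leq\frac32\Big(\frac{r\delta\rho}b+Kb\Big)\qquad\text{for all }0<b\leq\frac{r\delta}2 .
\]
If $K(r\delta/2)^2\leq r\delta\rho$, the choice $b=r\delta/2$ gives $f(r\varphi)\leq6\rho$. Otherwise, $b=\sqrt{r\delta\rho/K}$ is admissible and gives $f(r\varphi)\leq3\sqrt{r\delta\rho K}$, which is \eqref{keyeq}.
\end{proof}

\begin{thm}\label{thmA}
For all $d\geq2$, $1<q<\infty$ and $\alpha\in]0,1[$,
\[
\frac1{50}\max\big(1,\sqrt\alpha\,d^{1/(2q)}\big)\leq\cA_\alpha\leq6\max\big(1,\sqrt\alpha\,d^{1/(2q)}\big).
\]
The lower bound already holds among vectors $X$ that take at most three values.
\end{thm}

\begin{proof}
Apply Lemma \ref{key} with $r=\alpha$. Since $\Vert\varphi\Vert_\infty\leq1$, \eqref{budget} gives $g(r')-g(r)\leq3\rho$. Hence either $f(\alpha\varphi)\leq6\rho$ or $f(\alpha\varphi)^2\leq27\alpha D\rho^2$, which proves the upper bound.

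For the lower bound, let $M=\sqrt{\alpha D}$ and $\delta=1-\alpha$. If $M<24$, a constant vector suffices. Assume that $M\geq24$, so that $M/D=\alpha/M\leq\alpha/24$. We place a large loss on a thin wedge that every ray crosses quickly. Let $\varphi^*=(1/2,b,\dots,b)\in\Sp$, where $b>0$ and $(d-1)b^q=1-2^{-q}$. The affine functions
\[
x(u)=u_1-\frac\alpha2\qquad\text{and}\qquad y(u)=\frac1{d-1}\sum_{i=2}^du_i-\alpha b
\]
vanish at $\alpha\varphi^*$. We take $X=\nabla\psi(U)$ with
\[
\psi(u)=\max\Big\{0,\ 2x(u),\ x(u)+M\Big(y(u)+\frac\delta D\Big)\Big\}.
\]
The gradients of the three pieces lie in $\RR^d_+$, and their $\ell_1$ norms are $0$, $2$ and $1+M$. The third piece is active exactly on the wedge $W=\{|x|\leq M(y+\delta/D)\}$, and it is the only active piece at $\alpha\varphi^*$. Consequently,
\begin{equation}\label{wedge}
\rho^Q_\alpha\geq1+M,\qquad f\leq2\ \text{ outside }W,\qquad f\leq2+M\ \text{ on }W.
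\end{equation}

We now bound the width of $W$ inside the ball. The vector $n=(2^{1-q},b^{q-1},\dots,b^{q-1})$ satisfies $\Vert n\Vert_p=1$ and $\langle n,\varphi^*\rangle=1$. For $\Vert u\Vert_q\leq1$, H\"older's inequality gives $\langle n,u-\alpha\varphi^*\rangle\leq\delta$, that is
\[
2^{1-q}x(u)+(d-1)b^{q-1}y(u)\leq\delta .
\]
Since $(d-1)b^{q-1}=(d-1)^{1/q}(1-2^{-q})^{1/p}\geq D/4$, it follows that $y(u)\leq4(\delta+|x(u)|)/D$. If in addition $u\in W$, then $|x(u)|\leq(M/D)(5\delta+4|x(u)|)$. As $4M/D\leq1/6$, we get
\[
|x(u)|\leq\frac{6M\delta}D\leq\frac\alpha4 .
\]
Suppose that $\Vert\varphi\Vert_q=1$ and that $t\varphi\in W$ for some $t\in[\alpha,1]$. Then $\varphi_1\geq t\varphi_1\geq\alpha/4$, and the set of all such $t$ has length at most
\[
\frac{12M\delta}{D\varphi_1}\leq\frac{48M\delta}{\alpha D}=\frac{48\delta}M .
\]
By \eqref{wedge}, $\rho^S_\alpha\leq2+48$, and therefore $\cA_\alpha\geq M/50$.
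\end{proof}

\section{Total loss and choice of the reference measure}\label{sec:total}

The bound of Theorem \ref{thmA} is governed by the rays that have a coordinate of order one. The law of the total loss depends instead on typical rays, and the relevant quantity is
\[
\kappa(\varphi)=D\Vert\varphi\Vert_\infty\geq1 .
\]
The following lemma shows that $\kappa(\Phi)$ is of order $(\log d)^{1/q}$.

\begin{lem}\label{typical}
We have $\EE[\kappa(\Phi)^q]\leq p\log(ed)$. Moreover, let $k=(\log(ed)/16)^{1/q}$. There is an integer $d_0$, which is a nondecreasing function of $p$, such that for all $d\geq d_0$,
\[
\PP\Big(k\leq D\max_i\Phi_i\leq64pk\Big)\geq\frac12 .
\]
\end{lem}

\begin{proof}
The sum $G=G_1+\dots+G_d$ has mean $d/p$ and is independent of $(G_i/G)_i$. Thus
\[
\EE[\kappa(\Phi)^q]=d\,\EE\big[\max_iG_i/G\big]=p\,\EE\big[\max_iG_i\big].
\]
Each $G_i$ is stochastically smaller than a standard exponential variable, so that $\EE[\max_iG_i]\leq1+\log d$. This proves the first claim. By Markov's inequality, it implies that $\PP(\kappa(\Phi)>64pk)\leq1/4$.

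Let $d\geq3$ and $s=\log(ed)/2\geq1$. Since $\Gamma(1/p)\leq p$, integrating the Gamma density over $[s,s+1]$ gives $\PP(G_1>s)\geq e^{-s-1}/(p(s+1))$. The probability that no index $i$ satisfies both $\sigma_i=+1$ and $G_i>s$ is therefore at most
\[
\exp\Big(-\frac{d\,e^{-s-1}}{2p(s+1)}\Big).
\]
As $e^{-s}=(ed)^{-1/2}$, this is at most $1/8$ for $d\geq d_0(p)$. In addition, $\PP(G>8d/p)\leq1/8$. Outside these two events, $\max_i\Phi_i>0$ and $(D\max_i\Phi_i)^q\geq ps/8\geq k^q$.
\end{proof}

\begin{thm}\label{thmB}
For all $d\geq2$, $1<q<\infty$ and $\alpha\in]0,1[$,
\begin{equation}\label{upperB}
\cB_\alpha\leq\min\Big\{\frac1{1-\alpha},\ 9\big(p\log(ed)\big)^{1/(4q)}\Big\}.
\end{equation}
Conversely, there is a constant $c_p>0$, which depends only on $p$ and can be taken absolute for $q\geq2$, such that
\begin{equation}\label{lowerB}
\cB_\alpha\geq\frac{c_p}{1-\alpha}\qquad\text{whenever}\qquad1-\alpha\geq\big(\log(ed)\big)^{-1/(4q)} .
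\end{equation}
In particular,
\[
c_p\big(\log(ed)\big)^{1/(4q)}\leq\sup_\alpha\cB_\alpha\leq9\big(p\log(ed)\big)^{1/(4q)}.
\]
\end{thm}

\begin{proof}
Write $\delta=1-\alpha$. We start with \eqref{upperB}, for which we may normalize $\rho^S_\alpha=1$. For every $T\geq0$, the definition of the CVaR gives the bound of \cite{RU},
\begin{equation}\label{RUeq}
\CVaR_\alpha(\Vert X\Vert_1)\leq T+\frac1\delta\,\EE\int_0^1\big(f(t\Phi)-T\big)_+\,dt .
\end{equation}
The choice $T=0$ and Proposition \ref{basic} give $\cB_\alpha\leq1/\delta$.

Now fix $T\geq6$ and $\varphi\in\Sp$, and cut the ray into the intervals $I_j=]\alpha^{j+1},\alpha^j]$, $j\geq0$. Call an index $j\geq1$ \emph{bad} if $f(r_j\varphi)>T$ for some $r_j\in I_j$. Since $1-\alpha^j\geq j\delta\alpha^j$, we have $r_j\delta/(1-r_j)\leq1/j$. Hence \eqref{keyeq} shows that each bad index satisfies
\[
jT^2\leq9D\big(g(r_j')-g(r_j)\big).
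\]
The interval $[r_j,r_j']$ is contained in $I_j\cup I_{j-1}$ and in $]0,1-\delta/2]$. These intervals are thus disjoint for indices of the same parity, and by \eqref{budget} the increments of $g$ over them add up to at most $6\Vert\varphi\Vert_\infty$. The sum of the bad indices is therefore at most $54\kappa(\varphi)/T^2$. Their number $J$ satisfies $J^2/2\leq54\kappa(\varphi)/T^2$, so that $J\leq11\sqrt{\kappa(\varphi)}/T$.

By \eqref{window}, the integral of $f(t\varphi)$ over any $I_j$ is at most $\delta$. Only $I_0$ and the bad intervals contribute to the integral in \eqref{RUeq}, and we obtain
\[
\CVaR_\alpha(\Vert X\Vert_1)\leq T+1+\frac{11m^2}T,\qquad\text{where }m=\Big(\EE\sqrt{\kappa(\Phi)}\Big)^{1/2}\geq1 .
\]
For $T=6m$, the right-hand side is at most $9m$. Finally, $m\leq(p\log(ed))^{1/(4q)}$ by Jensen's inequality and Lemma \ref{typical}. This proves \eqref{upperB}.

We turn to \eqref{lowerB}. If $\delta>1/6$ or $d<d_0$, then $1/\delta$ is bounded in terms of $d_0$, and the claim follows from $\cB_\alpha\geq1$. Assume from now on that $\delta\leq1/6$ and $d\geq d_0$. With $k$ as in Lemma \ref{typical}, the condition on $\alpha$ implies that $k\delta^4\geq1/16$. We stack about $1/\delta$ wedges, placed so that typical rays cross all of them. Set
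\[
N=\Big\lfloor\frac1{2\delta}\Big\rfloor\geq\frac1{3\delta},\qquad b=k\delta^2,\qquad a=\frac1{k\delta^3},\qquad x_j=k(1-j\delta)\quad(1\leq j\leq N).
\]
Let
\[
x(u)=D\max_iu_i\qquad\text{and}\qquad y(u)=\frac Dd\sum_{i=1}^du_i ,
\]
and note that $|y|\leq1$ on the closed unit ball. We take $X=\nabla\psi(U)$ with
\[
\psi(u)=\frac aD\sum_{j=1}^N\max\Big\{0,\ 2\big(x(u)-x_j\big),\ x(u)-x_j+b\big(y(u)+2\big)\Big\}.
\]
This function is convex and nondecreasing in each coordinate, so that $X\in\RR^d_+$.

Replacing $u$ by $u+s\one$ adds $Ds$ to both $x(u)$ and $y(u)$. In the direction $\one$, the three pieces of the $j$-th term therefore contribute the slopes $0$, $2a$ and $a+ab=a+1/\delta$. The third piece is active only if $|x(u)-x_j|\leq3b$, and it is the only active one if $|x(u)-x_j|<b$. Since $f(u)$ lies between the left and right derivatives of $s\mapsto\psi(u+s\one)$ at $0$, and since $2Na\leq1/(k\delta^4)\leq16$, we find that
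\begin{align}
f(u)&\leq16+\frac1\delta\,\#\big\{j:|x(u)-x_j|\leq3b\big\},\label{fup}\\
f(u)&\geq\frac1\delta\qquad\text{if }|x(u)-x_j|<b\text{ for some }j.\label{flow}
\end{align}

The centers $x_j$ are $k\delta$ apart and $3b\leq k\delta/2$. The intervals $[x_j-3b,x_j+3b]$ thus have disjoint interiors, and they lie in $[k/4,k]$. Let $\Vert\varphi\Vert_q=1$ and $\xi=x(\varphi)$, so that $x(t\varphi)=t\xi$. If $t\xi$ belongs to one of these intervals for some $t\in[\alpha,1]$, then $k/4\leq\xi\leq6k/5$. In that case $[\alpha\xi,\xi]$ has length at most $6k\delta/5$, so that it meets at most three of the intervals. Each of them corresponds to a set of values of $t$ of length at most $6b/\xi\leq24\delta^2$. By \eqref{fup},
\begin{equation}\label{rho88}
\rho^S_\alpha\leq16+\frac1{\delta^2}\cdot3\cdot24\delta^2=88 .
\end{equation}

Conditionally on $\Phi$, and provided that $x(\Phi)>0$, the variable $x(U)$ is uniform on $[0,x(\Phi)]$. By Lemma \ref{typical} and \eqref{flow},
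\[
\PP\Big(\Vert X\Vert_1\geq\frac1\delta\Big)\geq\frac12\cdot\frac{2Nb}{64pk}\geq\frac\delta{192p}.
\]
It follows that $\CVaR_\alpha(\Vert X\Vert_1)\geq1/(192p\delta)$. Together with \eqref{rho88}, this proves \eqref{lowerB}. The constant is absolute for $q\geq2$, since $p\leq2$ in that case. The last claim follows by taking $1-\alpha=(\log(ed))^{-1/(4q)}$.
\end{proof}

\begin{rem}
The lower bounds of Theorems \ref{thmA} and \ref{thmB} are not due to atoms. They remain valid for laws whose quantile function is a smooth diffeomorphism onto its image. Indeed, both potentials are convex and Lipschitz on $\RR^d$. Let $(\theta_n)$ be a sequence of nonnegative mollifiers, and put
\[
\psi_n(u)=(\psi*\theta_n)(u)+\frac1n\sum_{i=1}^de^{u_i}.
\]
Then $\psi_n$ has a positive definite Hessian and a gradient in $\RR^d_+$. The functions $f_n=\langle\nabla\psi_n,\one\rangle$ are uniformly bounded on the closed ball, and they converge to $f$ wherever $\psi$ is differentiable. Hence the lower bounds on $\rho^Q_\alpha$ and on $\CVaR_\alpha(\Vert X\Vert_1)$ pass to the limit. If $u_n\to u$, then $\limsup f_n(u_n)$ is at most the right derivative of $\psi$ at $u$ in the direction $\one$, see \cite[Theorem 24.5]{Rock}. The upper bounds in \eqref{wedge} and \eqref{fup} hold for this derivative, and we integrated them along every ray of the closed ball. By compactness of the sphere and Fatou's lemma, the upper limits of the values $\rho^S_\alpha$ are still at most $50$ and $88$.
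\end{rem}

The two theorems quantify what is gained by changing the reference measure.

\begin{cor}
Let $q=q_d\geq2$ depend on the dimension. As $d\to\infty$, $\sup_\alpha\cA_\alpha$ remains bounded if and only if $\log d=O(q_d)$, and $\sup_\alpha\cB_\alpha$ remains bounded if and only if $\log\log d=O(q_d)$. If $q\geq\max(2,\log d)$, then for every integrable $X\in\RR^d_+$ and every $\alpha\in]0,1[$,
\[
\rho^Q_\alpha(X)\leq10\,\rho^S_\alpha(X)\qquad\text{and}\qquad\CVaR_\alpha(\Vert X\Vert_1)\leq12\,\rho^S_\alpha(X).
\]
\end{cor}

\begin{proof}
The equivalences follow from Theorems \ref{thmA} and \ref{thmB}, because $p\leq2$. For $q\geq\max(2,\log d)$, we have $6d^{1/(2q)}\leq6\sqrt e<10$ and $9(p\log(ed))^{1/(4q)}\leq9(2+2q)^{1/(4q)}\leq9\cdot6^{1/8}<12$.
\end{proof}

\section{CVaR curves in a fixed dimension}\label{sec:curves}

In this section, $d\geq2$ and $q$ are fixed. We use transfers between the first two components of $X$, which leave the total loss unchanged but reshape the quantile function. Let
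\[
\ell=\sup_{u\in\Omega}(u_1-u_2),\qquad x(u)=\frac{u_1-u_2}\ell,\qquad z(u)=\frac1d\sum_{i=1}^du_i .
\]
Both $x$ and $z$ map $\Omega$ into $[-1,1]$. Since $\Sp$ is connected and invariant under permutations of the coordinates, $x(\Sp)$ contains $]-1,1[$.

\begin{prop}\label{realize}
Let $h$ be continuous on $[0,1]$ and let $\ee>0$. There are a bounded vector $X=Q(U)\in\RR^d_+$ and a constant $c$ such that
\begin{equation}\label{real1}
\big|f(u)-c-h(|x(u)|)\big|\leq\ee\qquad\text{for all }u\in\Omega ,
\end{equation}
and such that $X-\Vert X\Vert_1\one/d$ is a multiple of $e_1-e_2=(1,-1,0,\dots,0)$. In particular, for all $\alpha\in]0,1[$,
\begin{equation}\label{real2}
\Big|\rho^S_\alpha(X)-c-\max_{0\leq\lambda\leq1}\frac1{1-\alpha}\int_\alpha^1h(\lambda t)\,dt\Big|\leq\ee
\qquad\text{and}\qquad
\Big|\rho^Q_\alpha(X)-c-\max_{[0,\alpha]}h\Big|\leq\ee .
\end{equation}
\end{prop}

\begin{proof}
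Choose a polynomial $P$ such that $|P(x)-h(|x|)|\leq\ee/2$ on $[-1,1]$, and put
\[
\psi=zP(x)+\frac K2x^2+\frac\ee4z^2+cz .
\]
In the variables $(x,z)$, the Hessian of $\psi$ is
\[
\begin{pmatrix}K+zP''(x)&P'(x)\\P'(x)&\ee/2\end{pmatrix}.
\]
For $K$ large enough, it is positive definite on $[-1,1]^2$, so that $\psi$ is convex on $\Omega$. Its gradient with respect to $u$ is
\[
Q=\Big(P(x)+\frac\ee2z+c\Big)\frac\one d+\big(zP'(x)+Kx\big)\frac{e_1-e_2}\ell .
\]
Once $K$ is fixed, $Q$ takes its values in $\RR^d_+$ for $c$ large enough. Then $f=P(x)+\ee z/2+c$, which gives \eqref{real1} and the form of $X$. The bounds \eqref{real2} follow, since $x(t\varphi)=tx(\varphi)$.
\end{proof}

On the real line, $(1-\alpha)\CVaR_\alpha$ is a concave function of $\alpha$. In higher dimensions, concavity gives way to the subadditivity property \eqref{twisted}.

\begin{thm}\label{thmC}
For $r\in C^1([0,1])$, the following are equivalent.
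\begin{enumerate}
\item[(i)] For all $\alpha,\beta\in]0,1[$,
\[
(1-\alpha\beta)r(\alpha\beta)\leq(1-\beta)r(\beta)+\beta(1-\alpha)r(\alpha).
\]
\item[(ii)] For every $\ee>0$, there are a bounded vector $X\in\RR^d_+$ and a constant $c$ such that $|\rho^S_\alpha(X)-c-r(\alpha)|\leq\ee$ for all $\alpha\in]0,1[$.
\end{enumerate}
\end{thm}

\begin{proof}
Constant functions satisfy (i) with equality. Hence (ii) implies (i), by \eqref{twisted} and by letting $\ee\to0$. Conversely, assume (i), and let $\omega(t)=(1-t)r(t)$ and $h=-\omega'$. For $\lambda\in]0,1[$,
\[
\int_\alpha^1h(\lambda t)\,dt=\frac{\omega(\alpha\lambda)-\omega(\lambda)}\lambda\leq\omega(\alpha).
\]
The left-hand side is continuous in $\lambda\in[0,1]$, and it equals $\omega(\alpha)$ at $\lambda=1$. The first maximum in \eqref{real2} is therefore $r(\alpha)$, and (ii) follows from Proposition \ref{realize}.
\end{proof}

\begin{ex}
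Let $h\geq0$ be the sum of two continuous bumps of unit mass, supported in $[0.74,0.75]$ and in $[0.99,1]$. The mean of $h$ on $[0.7,1]$ is $2/0.3>6.6$. An interval $[0.76\lambda,\lambda]$ with $\lambda\leq1$ meets at most one bump, and only if $\lambda\geq0.74$. The mean of $h$ on it is thus at most $1/(0.74\times0.24)<5.7$. With $\ee=0.1$, Proposition \ref{realize} gives a vector $X$ such that $\rho^S_{0.76}(X)<\rho^S_{0.7}(X)$.
\end{ex}

Our last result shows that the bound $\EE\Vert X\Vert_1\leq\rho^S_\alpha$ of Proposition \ref{basic} cannot be improved by any margin for the tail of the total loss. We denote by $W_1$ the Wasserstein distance between the laws of two real random variables.

\begin{thm}\label{thmD}
Let $Y$ be a bounded real random variable and let $0<\ee<1/2$. There are a bounded vector $X\in\RR^d_+$ and a constant $c$ such that $W_1(\Vert X\Vert_1-c,Y)\leq\ee$ and, for all $\alpha\in[\ee,1-\ee]$,
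\begin{equation}\label{collapse}
\rho^S_\alpha(X)\leq\EE\Vert X\Vert_1+\ee
\qquad\text{and}\qquad
\rho^Q_\alpha(X)\geq\operatorname{ess\,sup}\Vert X\Vert_1-\ee .
\end{equation}
Moreover, if $X'$ is obtained by exchanging the first two components of $X$, then for the same levels,
\begin{equation}\label{nonsub}
\rho^S_\alpha(X)+\rho^S_\alpha(X')\leq2\,\EE\Vert X\Vert_1+2\ee
\qquad\text{and}\qquad
\rho^S_\alpha(X+X')\geq2\,\CVaR_\alpha(\Vert X\Vert_1).
\end{equation}
In particular, for every $\alpha\in]0,1[$, both inequalities \eqref{expected} fail for some $X$, and $\rho^S_\alpha$ is not subadditive.
\end{thm}

\begin{proof}
We may assume that $\EE Y=0$. Let $\Theta$ be uniform on $[0,1]$. Approximating the quantile function of $Y$ in $L^1$, we find a continuous $1$-periodic function $\gamma$ with mean zero such that $W_1(\gamma(\Theta),Y)\leq\ee/4$. Choose $0<\eta<\ee/4$ such that $\Vert\gamma\Vert_\infty\,\PP(|x(U)|\leq2\eta)\leq\ee/8$. Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,1]$, and put $h(t)=\chi(t)\gamma(nt)$. For $n$ large enough, the three following properties hold.
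\begin{enumerate}
\item[(a)] $W_1\big(h(|x(U)|),\gamma(\Theta)\big)\leq\ee/4$. Indeed, $|x(U)|$ has a density, so that $n|x(U)|$ modulo $1$ converges in distribution to $\Theta$. The factor $\chi$ costs at most $\ee/8$.
\item[(b)] The mean of $h$ on $[\alpha\lambda,\lambda]$ is at most $\ee/4$, for all $\alpha\leq1-\ee$ and $\lambda\leq1$. Indeed, it vanishes if $\lambda\leq\eta$. Otherwise the interval has length at least $\ee\eta$, while an integration by parts shows that the integral of $h$ over any interval is $O(1/n)$, uniformly.
\item[(c)] The maximum of $h$ on $[0,1]$, which equals $\max\gamma$, is attained in $[2\eta,2\eta+1/n]\subset[0,\ee]$.
\end{enumerate}
Apply Proposition \ref{realize} to $h$, with accuracy $\ee/4$. By (a) and \eqref{real1}, we have $W_1(\Vert X\Vert_1-c,Y)\leq\ee$ and $\EE\Vert X\Vert_1\geq c-\ee/2$. By (b), $\rho^S_\alpha(X)\leq c+\ee/2$. By (c), $\rho^Q_\alpha(X)\geq c+\max\gamma-\ee/4$, whereas $\Vert X\Vert_1\leq c+\max\gamma+\ee/4$. This proves \eqref{collapse}.

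The reference measure is invariant under permutations of the coordinates. Thus $\rho^S_\alpha(X')=\rho^S_\alpha(X)$, which gives the first part of \eqref{nonsub}. By Proposition \ref{realize}, $X+X'=Z\one/d$ with $Z=2\Vert X\Vert_1$. The potential of this vector is $\zeta(z(u))$, where $\zeta$ is convex and $\zeta'(z(U))$ has the law of $Z$. Let $\widetilde f$ be the $\ell_1$ norm of its quantile function and let $w=\one/D\in\Sp$. If $R<t$, then $z(U)<t/D=z(tw)$, and hence $\widetilde f(U)\leq\widetilde f(tw)$. It follows that $\VaR_t(Z)\leq\widetilde f(tw)$ for all $t\in]0,1[$. Integrating over $[\alpha,1]$ gives the second part of \eqref{nonsub}.

For the last claim, fix $\alpha$ and a nonconstant $Y$, and let $\ee\to0$. Then $\CVaR_\alpha(\Vert X\Vert_1)-\EE\Vert X\Vert_1$ converges to $\CVaR_\alpha(Y)-\EE Y>0$, and the essential supremum dominates the CVaR.
\end{proof}

The shift $c$ in these examples is large, as it has to keep the components nonnegative in spite of the transfers. This is why the whole margin above the mean can disappear while the ratios of Theorems \ref{thmA} and \ref{thmB} remain bounded.

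\section{Conclusion and perspectives}\label{sec:conclu}

For nonnegative losses, the MK conditional value-at-risk satisfies the two inequalities \eqref{expected} only up to a factor. With the spherical uniform reference, the worst factor is of order $d^{1/4}$ for the multivariate VaR and of order $(\log d)^{1/8}$ for the CVaR of the total loss. A reference ball with $q$ of order $\log d$ removes the dependence on the dimension. The upper bounds need no regularity, so that they apply to empirical measures as well.

\subsection{On the order of the supremum and the integral}
The failure of \eqref{expected} comes from the use of one and the same ray at all levels above $\alpha$. If the direction may change with the level, one obtains
\[
\overline\rho_\alpha(X)=\frac1{1-\alpha}\int_\alpha^1\rho^Q_t(X)\,dt\geq\rho^S_\alpha(X).
\]
By Lemma \ref{lift}, $\rho^Q_t$ is nondecreasing in $t$, and by Proposition \ref{basic} it dominates $\VaR_t(\Vert X\Vert_1)$. Hence $\overline\rho_\alpha$ is nondecreasing in $\alpha$ and satisfies both inequalities \eqref{expected} exactly, for every $q$. On the other hand, it is no longer attached to a single sign curve.

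\subsection{Other perspectives}
We did not optimize the numerical constants, and the lower bounds in Theorems \ref{thmA} and \ref{thmB} exceed $1$ only in very high dimension. Theorem \ref{thmD} shows that $\cA_\alpha>1$ and $\cB_\alpha>1$ for every $d\geq2$, but their exact values are unknown, even in the plane. Theorem \ref{thmB} determines the order of $\sup_\alpha\cB_\alpha$, and that of $\cB_\alpha$ when $1-\alpha\geq(\log(ed))^{-1/(4q)}$. The order of $\cB_\alpha$ at a given higher level remains open. Finally, our criterion only measures how much risk can be missed. A complete comparison of reference measures should also take into account by how much they overstate it.

\end{document}
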